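\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{challenge}{Challenge}
\newtheorem{assumption}{Assumption}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{d_{TV}}
\newcommand{\kl}{D_{KL}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\dist}{\mathrm{dist}}

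\title{The Price of Heavy Tails in Learning Sums of\\ Exponential-Family Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to learn a sum of $n$ independent members of a fixed $k$-parameter exponential family on $\ints$ when no central limit theorem is available. Kalavasis, Stavropoulos and Zampetakis (NeurIPS 2022) obtained bounds independent of $n$ under assumptions that include unimodality and bounded fourth moments. We assume only that the parameters lie in a compact subset of the interior of the natural parameter space. At constant accuracy in total variation distance, the worst-case sample complexity has three regimes. With a bounded second moment, it is independent of $n$. With a bounded moment of any fixed order $\alpha\in(0,2)$, it is $\Theta(\log n)$ for $k=1$ and $(\log n)^{k/2+o(1)}$ for $k\ge2$, where our bounds differ by one factor of $\log\log n$. With no moment assumption, it is $\Theta((\log n)^{k+1})$. Our learners are proper, and each lower bound holds for a single family and all large $n$.
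\end{abstract}

\section{Introduction}

This paper concerns the problem of learning the law of $S=X_1+\dots+X_n$ in total variation distance, where the $X_i$ are independent integer random variables and only draws of $S$ are observed. For such sums (SIIRVs), the number of terms often does not matter. The sample complexity is independent of $n$ for Bernoulli terms \cite{DDS15} and for terms supported on a fixed interval \cite{DDOST13,DKS16}. The same holds for any fixed finite support, although the size of its elements can then enter the bound \cite{DLS18}. For arbitrary terms with unbounded support, a dependence on $n$ is unavoidable \cite{DDOST13}.

Kalavasis, Stavropoulos and Zampetakis \cite{KSZ22} introduced a model between these extremes. The support may be infinite, but all terms belong to one $k$-parameter exponential family, each with its own parameter. They learn these sums (SIIERVs) with a number of samples independent of $n$, by showing that every such sum is either short or close to a discretized Gaussian. Their assumptions include unimodality and a bounded fourth central moment. For their motivating example of Zeta distributions, $\Pr[X=x]\propto x^{-a}$, this requires $a>5$.

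This model has two sources of structure, the exponential family and the Gaussian limit. It is natural to ask how much the first gives without the second.

\begin{challenge}[Threshold]\label{ch:1}
Which moment condition guarantees that the sample complexity of learning SIIERVs is independent of $n$?
\end{challenge}

Below the threshold, a sum still has $nk$ free parameters and need not be close to any limit law. Discretizing each parameter gives a bound of order $nk\log n$. We know of no earlier lower bound that grows with $n$ for a fixed family with a compact parameter set.

\begin{challenge}[Rate]\label{ch:2}
Below the threshold, how fast can the sample complexity of one fixed family grow with $n$?
\end{challenge}

\subsection{Our Contribution}

We answer both questions for families whose parameter set is a compact subset of the interior of the natural parameter space (Assumption~\ref{as:1}). We impose no shape constraint.

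\begin{inftheorem}[Theorems~\ref{thm:var}, \ref{thm:learn} and \ref{thm:lower}]
Fix $k\ge1$ and a small constant accuracy. In each row of the table, the upper bound on the sample complexity holds for every $k$-parameter family with the stated moment. The lower bound holds for one such family and all large $n$.
\begin{center}\small\upshape
\begin{tabular}{lll}
\toprule
Bounded moment & Lower bound & Upper bound\\
\midrule
order $2$ & $\Omega(1)$ & $O(1)$\\
order $\alpha\in(0,2)$, $k=1$ & $\Omega(\log n)$ & $O(\log n)$\\
order $\alpha\in(0,2)$, $k\ge2$ & $\Omega((\log n\log\log n)^{k/2})$ & $O((\log n\log\log n)^{k/2}\log\log n)$\\
none & $\Omega((\log n)^{k+1})$ & $O((\log n)^{k+1})$\\
\bottomrule
\end{tabular}
\end{center}
\end{inftheorem}

The threshold in Challenge~\ref{ch:1} is therefore the second moment. As for Challenge~\ref{ch:2}, the exponential family alone keeps the sample complexity polylogarithmic. Any positive moment lowers the exponent from $k+1$ to $\max\{1,k/2\}$, and the exponent then stays the same until the variance becomes finite. For example, sums of Zeta variables with exponents in any compact subset of $(1,\infty)$ can be learned from $O(\log n)$ samples.

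The results are information-theoretic. The learner knows the family, constants depend on it, and we make no claim about running time. Unlike \cite{KSZ22}, we do not treat unbounded parameter sets. We leave open the factor $\log\log n$ in the third row.

\paragraph{Technical Contributions.}
The main new results are the upper bound with exponent $k/2$ and the lower bounds.

A positive moment forces $S$ to have Shannon entropy $O(\log n)$. We deduce that a relative error of order $1/\log n$ in the mean measure $\sum_i\Pr[X_i=\cdot\,]$ on rare values only translates the sum. The link between entropy and Hellinger distance to translates comes from random walks on groups \cite{KV83,BDKY15,Oza18}. The mean measure is a Laplace transform evaluated in a ball of radius $O(\log n)$, so we count such transforms up to relative error (for additive error, see \cite{GLW10}). The exponent $k/2$ arises as it does for convex functions \cite{Dud74,Bro76}, and we extract it with Minty's parametrization of monotone sets \cite{Min62}.

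For the lower bounds, a large packing is not enough. Bernoulli sums already have $n^{\Omega(1)}$ well-separated members, yet they are easy to learn. We store $(\log n)^{k+1}$ bits in the decimal digits of the means of Poisson counts. We then add noise that leaves each digit barely visible. The noise is a variant of the powers-of-two walk on a cycle \cite{Hou17}, stopped at its mixing time.

The other two upper bounds adapt known methods. The first row uses the mollified Fourier estimator of \cite{DKS16}. The last row combines moment matching \cite{DP15} with the expansion of a symmetrized product around its average factor \cite{Roo10,HN24}.

\paragraph{Roadmap.}
Section~\ref{sec:warm} sets up the model and treats finite variance. Section~\ref{sec:main} states the main results and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds. The Appendix contains standard tools and two deferred proofs.

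\section{Warm-Up: Learning with Finite Variance}\label{sec:warm}

Given a nonzero carrier $h:\ints\to[0,\infty)$ and sufficient statistics $T:\ints\to\reals^k$, let
\[
Z(a)=\sum_x h(x)e^{a\cdot T(x)},\qquad P_a(x)=\frac{h(x)e^{a\cdot T(x)}}{Z(a)},\qquad \calE=\{P_a:a\in\calA\}.
\]
(In \cite{KSZ22}, $T$ has the opposite sign and $h$ is absorbed into one extra, constant coordinate of the parameter.) We assume the following throughout.

\begin{assumption}\label{as:1}
$\calA$ is a nonempty compact subset of the interior of $\{a:Z(a)<\infty\}$.
\end{assumption}

We say that $\calE$ \emph{has moment $\alpha$} if $\sup_{a\in\calA}\E_a|X|^\alpha<\infty$. For a \emph{list} $\va=(a_1,\dots,a_m)\in\calA^m$, let $S_\va=\sum_iX_i$ with independent $X_i\sim P_{a_i}$. As in \cite{KSZ22}, the sums \emph{of order $n$} are those with $m\le n$. Let $\SC(n,\eps)$ be the least number of samples needed to learn them within total variation distance $\eps$ with probability $2/3$. A learner or cover is \emph{proper} if it uses only sums of order $n$ from $\calE$.

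We always take $n\ge2$ and $0<\eps\le1/2$. The positive constants $C,c$ depend only on the family (including $k$ and $\alpha$) and may change from line to line. The set $\{Z<\infty\}$ is convex, so $\log Z$ is smooth near the convex hull of $\calA$. Markov's and Pinsker's inequalities then give, for $a,b\in\calA$,
\begin{equation}\label{eq:basic}
P_a[|T|>u]\le Ce^{-cu},\quad P_a(x)\le e^{C|a-b|(1+|T(x)|)}P_b(x),\quad \tv(P_a,P_b)\le C|a-b|.
\end{equation}
In particular, each fixed support point has probability bounded below on $\calA$.

\begin{theorem}[Finite Variance]\label{thm:var}
If $\calE$ has moment $2$, then sums of order $n$ can be properly learned from $O(\eps^{-2}\sqrt{\log(1/\eps)})$ samples.
\end{theorem}

\begin{proof}
If the support is a point, one sample suffices. Otherwise let $g$ be the gcd of the differences of support points. One sample reveals the residue of $S$ modulo $g$, so we may assume $g=1$. Finitely many differences already have gcd $1$. Hence, for independent $X,X'\sim P_a$ and $|\theta|\le\pi$,
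\[
1-|\E e^{i\theta X}|^2=\E[1-\cos\theta(X-X')]\ge c\theta^2 .
\]
A sum of $m$ terms therefore has variance at most $Cm$ and point masses at most $C/\sqrt{m+1}$.

Draw $S_1,S_2$ and set $s=1+|S_1-S_2|$. With probability $0.9$, $s$ is within a constant factor of $\sqrt{m+1}$ and $|S_1-\E S|\le Cs$. Fix such $S_1,S_2$, and let $\phi$ be the characteristic function of $S-S_1$. The characteristic function of a centered term has derivative at most $C|\theta|$ in modulus, so the product rule gives
\[
|\phi(\theta)|+|\phi'(\theta)|/s\le Ce^{-cs^2\theta^2}\qquad(|\theta|\le\pi).
\]
Let $\tilde\phi$ be the empirical version of $\phi$ from $N$ fresh samples. Then $\E|\tilde\phi-\phi|^2\le1/N$ and $\E|\tilde\phi'-\phi'|^2\le Cs^2/N$. Put $\theta_0=C\sqrt{\log(1/\eps)}/s$ with $C$ large. Let $\kappa$ equal $1$ for $|\theta|\le\theta_0$, vanish for $|\theta|\ge2\theta_0$, and be linear in between. By Cauchy--Schwarz and Parseval, every $f:\ints\to\mathbb C$ satisfies
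\[
\|f\|_1^2\le Cs\sum_x(1+x^2/s^2)|f(x)|^2\le Cs\int_{-\pi}^{\pi}\big(|\hat f|^2+|\hat f'|^2/s^2\big).
\]
For $\hat f=\kappa\tilde\phi-\phi$, the right side has expectation at most $\eps^2/200+Cs\theta_0/N$. This is at most $\eps^2/100$ for $N$ as in the statement, and then $\|f\|_1\le\eps/2$ with probability $0.9$. Invert $\kappa\tilde\phi$, translate by $S_1$, and output a sum of order $n$ that minimizes the $\ell_1$ distance to this estimate up to $\eps/2$.
\end{proof}

\section{Structure and Proper Learning of Heavy-Tailed SIIERVs}\label{sec:main}

\subsection{Preliminaries and Definitions}

\noindent\textbf{Scales.} Let $\NC(n,\eps)$ be the least size of a proper $\eps$-cover of the sums of order $n$. Put
\[
L=\log(n/\eps),\qquad \eta=\eps^2/L,\qquad R=\log(1/\eta).
\]
Then $\eta\le1/4$ and $\log L\le R\le3L$.

\smallskip\noindent\textbf{Mean Measure.} The \emph{mean measure} of a list is
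\[
\nu_\va(x)=\sum_iP_{a_i}(x)=h(x)F_\va(T(x)),\qquad\text{where}\quad F_\va(t)=\sum_i\frac{e^{a_i\cdot t}}{Z(a_i)}.
\]
By \eqref{eq:basic}, we can fix $C_1$ such that $\Omega=\{x:|T(x)|\le C_1L\}$ satisfies $\nu_\va(\Omega^c)\le\eta$ for all lists of length at most $n$.

\smallskip\noindent\textbf{Compound Poisson Laws.} For a measure $\rho$ of finite total mass $|\rho|$ on an abelian group, $\CP(\rho)$ is the law of the sum of $\mathrm{Poi}(|\rho|)$ independent \emph{jumps} with law $\rho/|\rho|$.

\subsection{Main Results}

\begin{theorem}[Structure]\label{thm:cover}
\textup{(i)} Every family satisfies $\log\NC(n,\eps)\le CL^{k+1}$.

\noindent\textup{(ii)} If $\calE$ has moment $\alpha$ for some $\alpha>0$, then $\log\NC(n,\eps)\le C(L+L^{k/2}R^{k/2+1})$.
\end{theorem}

Hypothesis selection over these covers (Fact~\ref{fact:select}) immediately gives the following.

\begin{theorem}[Learning]\label{thm:learn}
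Sums of order $n$ can be properly learned from $O(L^{k+1}/\eps^2)$ samples. If $\calE$ has moment $\alpha>0$, then $O((L+L^{k/2}R^{k/2+1})/\eps^2)$ samples suffice.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $k\ge1$, $\calA=[0,1]^k$ and $\eps_0=10^{-6}$.
\begin{enumerate}
\item[\textup{(i)}] There is a family with $\SC(n,\eps_0)\ge c(\log n)^{k+1}$ for all large $n$.
\item[\textup{(ii)}] For every $\alpha\in(0,2)$ there is a family with moment $\alpha$ such that, for all large $n$,
\[
\SC(n,\eps_0)\ge c\big(\log n+(\log n\log\log n)^{k/2}\big).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cover}(i) follows by choosing one list from each class in the next proposition, which is proved in Appendix~\ref{app:multi}.

\begin{proposition}[Covering Multisets]\label{prop:multi}
The lists of length at most $n$ can be partitioned into $\exp(C\log^{k+1}(n/\eps))$ classes with the following property. Two lists in the same class have the same length, and the laws of their random multisets $\{X_1,\dots,X_m\}$ are within total variation distance $\eps$.
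\end{proposition}

The rest of this section proves Theorem~\ref{thm:cover}(ii). We assume that $\calE$ has moment $\alpha\le1$ and that $h(0)>0$. The latter can be arranged by translating the family, at the cost of a factor $n+1$ in the cover size.

\subsection{Sparsifying the Mean Measure}

\begin{lemma}[Laplace Transforms in Relative Error]\label{lem:laplace}
The nonempty lists of length at most $n$ can be partitioned into $\exp(CL^{k/2}R^{k/2+1})$ classes so that lists $\va,\vb$ in the same class satisfy $|\log F_\va(t)-\log F_\vb(t)|\le C\eta$ for all $|t|\le C_1L$.
\end{lemma}

\begin{proof}
Multiply the parameters by $\sqrt L$ and divide $t$ by $\sqrt L$. Then $F(t)=\int e^{a\cdot t}d\mu(a)$ for a finitely supported measure $\mu$, and both $a$ and $t$ range over a ball of radius $C\sqrt L$. Cover this ball by $W\le C(L/R)^{k/2}$ disjoint grid cubes of side $\sqrt R$. Let $F_J(t)=\int_Je^{a\cdot t}d\mu(a)$. Call a pair of cubes $(I,J)$ \emph{relevant} if $F_J(t)\ge(\eta/W)F(t)$ for some $t\in I$. For every $t\in I$,
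\begin{equation}\label{eq:relevant}
(1-\eta)F(t)\le\sum_{J:(I,J)\text{ relevant}}F_J(t)\le F(t).
\end{equation}

\paragraph{Step 1: Only $O(W)$ pairs are relevant.}
Let $(I,J)$ and $(I',J')$ be relevant, with witnesses $t$ and $t'$. For some $a\in J$,
\[
F(t')\ge F_J(t')\ge F_J(t)e^{a\cdot(t'-t)}\ge(\eta/W)F(t)e^{a\cdot(t'-t)}.
\]
Multiply this by the symmetric inequality, which involves some $a'\in J'$. We get $(a-a')\cdot(t-t')\ge-2\log(W/\eta)\ge-CR$, and hence
\[
|a-a'|^2+|t-t'|^2\le|(a+t)-(a'+t')|^2+CR.
\]
If the centers of $I,J$ have the same sum as the centers of $I',J'$, the right side is $O(R)$. So $O(1)$ relevant pairs share any given sum of centers, and there are $O(W)$ such sums. Record the set of relevant pairs. It takes at most $\exp(CWR)$ values.

\paragraph{Step 2: Describing one pair.}
Let $(I,J)$ be relevant, with centers $t_0,a_0$. For $t\in I$, put $v=(t-t_0)/\sqrt R$. Then
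\[
F_J(t)=F_J(t_0)\,e^{a_0\cdot(t-t_0)}\int e^{Ru\cdot v}d\pi(u)
\]
for a probability measure $\pi$ on $[-\frac12,\frac12]^k$ that does not depend on $t$. The integral is at least $e^{-kR/4}$. Truncating the exponential series at degree $CR$ changes it by at most $\eta e^{-kR}$.

Record the $O(R^k)$ moments of $\pi$ up to this degree, to within $\eta e^{-2kR}$. Their coefficients in the series have absolute sum at most $e^{kR/2}$, so this determines the integral up to a factor $e^{O(\eta)}$. Also record $\log F_J(t_0)\in[-CL,CL]$ to within $\eta$. These data take $\exp(CR^{k+1})$ values per pair, so there are $\exp(CWR^{k+1})$ records in all. By \eqref{eq:relevant}, the record determines $\log F$ to within $C\eta$.
\end{proof}

\subsection{Entropy and Distance up to Translation}

A relative error of $\eta$ can affect about $\eta n$ terms, so the triangle inequality over terms is useless. We instead use one part of the sum to smooth the errors in another part.

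\begin{definition}
Let $V$ be an integer random variable with mass function $p$. For $x\in\ints$, a measure $\rho$ on $\ints$, and integer random variables $U,U'$ independent of $V$, put
\begin{gather*}
d(x)=\big\|\sqrt p-\sqrt{p(\cdot-x)}\big\|_2,\qquad \En_V(\rho)=\sum_x\rho(x)d(x)^2,\\
\dist_V(U,U')=\inf_{z\in\ints}\tv(V+U,V+U'+z).
\end{gather*}
\end{definition}

The function $d$ is even and subadditive, and $\tv(V,V+x)\le d(x)\le\sqrt2$. The distance $\dist_V$ satisfies the triangle inequality. It does not increase when the same independent variable is added to both arguments.

\begin{lemma}[Energy Bound]\label{lem:energy}
If $V=S_\va$ has order $n$, then $\En_V(\nu_\va)\le C\log n$.
\end{lemma}

\begin{proof}
We have $\E|V|^\alpha\le Cn$. Comparing $p$ with the law proportional to $(1+|x|)^{-2}$ and using Jensen's inequality gives $H(V)\le C+2\E\log(1+|V|)\le C\log n$. Since the $X_i$ are independent,
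\[
\sum_iI(X_i;V)\le I(X_1,\dots,X_m;V)=H(V).
\]
Let $e_i(x)$ be the $\ell_2$ distance between the square roots of the laws of $V-X_i+x$ and $V$. KL divergence dominates the square of this distance, so $\E e_i(X_i)^2\le I(X_i;V)$. Data processing and the triangle inequality give $d(x)\le e_i(x)+e_i(0)$. Therefore
\[
\E d(X_i)^2\le2\big(1+1/P_{a_i}(0)\big)I(X_i;V)\le C\,I(X_i;V).
\]
Sum over $i$.
\end{proof}

\begin{lemma}[Squared Errors Add]\label{lem:add}
\textup{(a)} If $(U_j,U_j')$ are finitely many independent pairs, then
\[
\dist_V\Big(\sum_jU_j,\sum_jU'_j\Big)^2\le2\sum_j\E\, d(U_j-U'_j)^2 .
\]
\textup{(b)} For finite measures $\rho,\rho'$ we have $\dist_V(\CP(\rho),\CP(\rho'))^2\le2\En_V(|\rho-\rho'|)$, where the absolute value is pointwise.
\end{lemma}

\begin{proof}
By Parseval, $d(x)^2=2\int(1-\cos\theta x)\,d\omega(\theta)$ for a probability measure $\omega$. Couple $U,U'$ independently of $V$. Let $D=U-U'$ have characteristic function $\phi$, and let $D'$ be an independent copy. Conditioning on $(U,U')$ gives $\tv(V+U,V+U'+z)\le\E d(D-z)$. Averaging over $z\sim D'$ yields
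\[
\dist_V(U,U')^2\le\E d(D-D')^2=2\int(1-|\phi|^2)\,d\omega .
\]
In (a), $\phi=\prod_j\phi_j$ and $1-|\phi|^2\le\sum_j(1-|\phi_j|^2)\le2\sum_j(1-\mathrm{Re}\,\phi_j)$. In (b), let $U$ and $U'$ share a $\CP(\min\{\rho,\rho'\})$ summand. Then $|\phi(\theta)|^2=\exp(-2\sum_x|\rho(x)-\rho'(x)|(1-\cos\theta x))$, and we use $1-e^{-y}\le y$.
\end{proof}

We call $\sum_j\E d(U_j-U_j')^2$ the \emph{cost} of a coupling.

\subsection{Sparsifying Heavy-Tailed Sums}

\begin{proposition}[Replacement]\label{prop:replace}
Fix a constant $C_2$. The partition of Lemma~\ref{lem:laplace} can be refined, splitting each class into at most $n\exp(CR^{k+1})$ parts, so that the following holds. If $\va,\vb$ lie in the same part and $\En_V(\nu_\va),\En_V(\nu_\vb)\le C_2L$, then $\dist_V(S_\va,S_\vb)\le C\eps$.
\end{proposition}

\begin{proof}
Record the length $m$ of the list. For a large constant $C_3$, define the set of \emph{common values}
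\[
\mathcal B=\{0\}\cup\Big\{x:\ |T(x)|\le C_3R,\ \ \max_{a\in\calA}P_a(x)\ge\eta^{C_3}\Big\}.
\]
Then $P_a(\mathcal B^c)\le\eta$ for all $a\in\calA$. Indeed, the events $|T|>C_3R$ and $|X|>(C/\eta)^{1/\alpha}$ each have probability at most $\eta/3$. The other points of $\mathcal B^c$ have total mass at most $C\eta^{C_3-1/\alpha}\le\eta/3$.

By \eqref{eq:basic}, $P_a(x)\ge\eta^C$ for all $x\in\mathcal B$ and $a\in\calA$. The energy hypothesis and $L\le1/\eta$ now give a constant $C_4$ with
\begin{equation}\label{eq:common}
d(x)^2\le\eta^{-C_4}/m\qquad(x\in\mathcal B).
\end{equation}
Let $B_\va=\sum_iX_i\mathbf 1\{X_i\in\mathcal B\}$, and let $\rho_\va$ be the restriction of $\nu_\va$ to $\mathcal B^c$. Recall that $\eta L=\eps^2$.

\paragraph{Step 1: Separating the rare values.}
We show that $S_\va$ is within $\dist_V$-distance $C\eps$ of the independent sum $B_\va+\CP(\rho_\va)$. The same then holds for $\vb$.

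Fix one term $X$, and let $p=\Pr[X\notin\mathcal B]\le\eta$. We may assume $p>0$. Let $B^*$ have the law of $X$ given $X\in\mathcal B$, and let $J_1,J_2,\dots$ have the law of $X$ given $X\notin\mathcal B$. Let $I,I'$ be Bernoulli$(p)$ and $N\sim\mathrm{Poi}(p)$. Couple $I$ and $N$ so that $I\ge\mathbf 1\{N\ge1\}$, and take everything else independent. We compare
\[
X=(1-I)B^*+IJ_1\qquad\text{with}\qquad X'=(1-I')B^*+(J_1+\dots+J_N).
\]
The two parts of $X'$ are independent and have the required laws. The difference $X-X'$ is $(I'-I)B^*$ plus or minus a sum of $|N-I|$ of the $J$'s. We have $\Pr[I\ne I']\le2p$ and $\E(N-I)^2\le2p^2$. Subadditivity of $d$ gives
\[
\E d(X-X')^2\le4p\,\E d(B^*)^2+4p^2\,\E d(J_1)^2\le8p\,\E d(X)^2 .
\]
The total cost is at most $8\eta\En_V(\nu_\va)\le C\eps^2$, and Lemma~\ref{lem:add}(a) applies.

\paragraph{Step 2: Matching the rare values.}
By Lemma~\ref{lem:laplace}, $|\nu_\va-\nu_\vb|\le C\eta\,\nu_\va$ on $\Omega$. Both measures have mass at most $\eta$ outside $\Omega$. Lemma~\ref{lem:add}(b) gives
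\[
\dist_V(\CP(\rho_\va),\CP(\rho_\vb))^2\le C\eta\En_V(\nu_\va)+8\eta\le C\eps^2.
\]

\paragraph{Step 3: Matching the common values.}
Let $\zeta=\eta^{C_4+1}$. Round every parameter to a fixed $\zeta$-net of $\calA$ of size $G\le(C/\zeta)^k$. By \eqref{eq:basic} and \eqref{eq:common}, this changes $B_\va$ at cost at most $m\cdot C\zeta\cdot4\eta^{-C_4}/m\le C\eta$.

Put $q=\max\{1,\lfloor\zeta m/G\rfloor\}$, and round the multiplicity of each net point down to a multiple of $q$. This deletes at most $G(q-1)\le\zeta m$ terms, at cost at most $\eta$. What remains is $q$ copies of one block, of length at most $m/q\le M:=\lceil2G/\zeta\rceil$.

Record the class of this block in Proposition~\ref{prop:multi}, applied with $(M,\zeta/M)$ in place of $(n,\eps)$. There are $\exp(CR^{k+1})$ classes. Two blocks in the same class can be coupled to have equal multisets except with probability $\zeta/M$. By \eqref{eq:common}, coupling all $q$ copies in this way costs at most
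\[
q\cdot\frac{\zeta}{M}\cdot\Big(\frac{2m}{q}\Big)^2\frac{\eta^{-C_4}}{m}\le4\eta .
\]
Hence $\dist_V(B_\va,B_\vb)\le C\eps$ for lists with the same record. The three steps together prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(ii)]
Partition $\calA$ into $CL^k$ sets of diameter at most $1/L$. Given a list $\va$, pair up entries that lie in the same set. This produces lists $\va'$ and $\va''$, each containing one entry of every pair, and a leftover list $\va^\circ$ of length at most $CL^k$. By \eqref{eq:basic}, $\nu_{\va'}$ and $\nu_{\va''}$ are within a constant factor on $\Omega$.

Record the parts of $\va'$ and $\va''$ in Proposition~\ref{prop:replace}, with the empty list as a separate part. Also record the class of $\va^\circ$ in Proposition~\ref{prop:multi}, applied with $CL^k$ in place of $n$. Since $R\le3L$, the number of records is $\exp(C(L+L^{k/2}R^{k/2+1}))$.

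Suppose that $\va$ and $\vb$ have the same record. By Lemma~\ref{lem:laplace}, the measures $\nu_{\va'},\nu_{\va''},\nu_{\vb'},\nu_{\vb''}$ are within constant factors of each other on $\Omega$. Each has mass at most $\eta$ outside $\Omega$. By Lemma~\ref{lem:energy}, all four have energy at most $C_2L$, both for $V=S_{\va''}$ and for $V=S_{\vb'}$. This $C_2$ does not depend on the refinement, so we may use it in Proposition~\ref{prop:replace}.

The first choice of $V$ shows that $S_{\va'}+S_{\va''}$ is $C\eps$-close to a translate of $S_{\vb'}+S_{\va''}$. The second shows that this sum is $C\eps$-close to a translate of $S_{\vb'}+S_{\vb''}$. Adding the leftovers, we get $\tv(S_\va,S_\vb+z)\le C\eps$ for some $z\in\ints$.

Run the argument with $\eps$ divided by a large constant, so that this distance is at most $\eps/2$. Every sum of order $n$ lies in $[-n^C,n^C]$ with probability $0.9$, so $|z|\le2n^C$. One sum per record, together with these translates, gives an $\eps/2$-cover of the required size. Replace each of its elements by a sum of order $n$ within distance $\eps/2$, if there is one. The result is a proper $\eps$-cover.
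\end{proof}

\section{Lower Bounds for Learning SIIERVs}\label{sec:lower}

We first construct hard compound Poisson problems on finite groups. We then place infinitely many of them in the tail of one exponential family. For a measure $\mu$ on $[0,1]^k$, write $\hat\mu(t)=\int e^{a\cdot t}d\mu(a)$.

\begin{definition}[Gadget]
A \emph{gadget of size $K$} consists of:
\begin{enumerate}
\item a group $G=\ints_Q^D$ with $Q,D\le K$;
\item a set $\calT$ of at most $K$ points $t\in\reals^k$ with $\|t\|_1\le\log K$, and measures $w_t$ on $G\setminus\{0\}$ with $\sum_{t\in\calT}|w_t|\le K$;
\item measures $\mu_\sigma$ on $[0,1]^k$, indexed by a set $\Sigma$ with $\log|\Sigma|\le\sqrt K$, each of mass $1/2$ and supported on at most $K$ points.
\end{enumerate}
We require the laws $Y_\sigma=\CP(\sum_t\hat\mu_\sigma(t)w_t)$ to be at pairwise total variation distance at least $10^{-5}$, and to satisfy $\kl(Y_\sigma\|Y_*)\le1$ for some common law $Y_*$. The \emph{hardness} of the gadget is $\log|\Sigma|$.
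\end{definition}

\begin{lemma}[Gaussian Gadget]\label{lem:gauss}
For all large $K$ there is a gadget of size $K$ with $D=1$ and hardness at least $c(\log K\log\log K)^{k/2}$.
\end{lemma}

\begin{lemma}[Digit Gadget]\label{lem:digit}
For all large $K$ there is a gadget of size $K$ with hardness at least $c(\log K)^{k+1}$. For $k=1$ there is also one with $D=1$ and hardness at least $c\log K$.
\end{lemma}

\subsection{The Gaussian Gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $\ell=(\log K)/k$, $s^2=100k/\log\ell$, $\delta=\ell^{-1/4}$ and $\Lambda=\delta^{-2}$. For $j\in\{0,\dots,\lfloor\sqrt\ell/s\rfloor\}^k$, let $a_j=sj/\sqrt\ell$ and $t_j=\ell a_j$. The number of nonzero indices is $r=\Theta((\ell\log\ell)^{k/2})$.

\paragraph{Step 1: Controlling the transform.}
If $\mu=\sum_ju_je^{-\ell|a_j|^2/2}\delta_{a_j}$, then
\[
\hat\mu(t_i)=e^{\ell|a_i|^2/2}(\Gamma u)_i,\qquad\text{where}\quad\Gamma_{ij}=e^{-s^2|i-j|^2/2}.
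\]
By Poisson summation, for $s\le1$ and $|\theta|\le\pi$,
\[
\sum_{j\in\ints}e^{-s^2j^2/2}e^{\mathrm ij\theta}=\frac{\sqrt{2\pi}}s\sum_{j\in\ints}e^{-(\theta-2\pi j)^2/(2s^2)}\ge e^{-\pi^2/(2s^2)}.
\]
The matrix $\Gamma$ is a principal submatrix of the $k$-th tensor power of the Toeplitz operator with this symbol. So $\|\Gamma^{-1}\|_{2\to2}\le e^{k\pi^2/(2s^2)}\le\ell^{1/20}$. The row sums of $\Gamma$ are at most $(C/s)^k\le\ell^{1/20}$.

For signs $\sigma\in\{\pm1\}^r$ on the nonzero indices, set $\sigma_0=0$ and
\[
u=\mathbf 1+\delta\,\Gamma^{-1}\mathrm{diag}(\Gamma\mathbf 1)\,\sigma .
\]
The rows of $\Gamma^{-1}\mathrm{diag}(\Gamma\mathbf 1)$ have Euclidean norm at most $\ell^{1/10}$. By Hoeffding's inequality and a union bound, $u\ge0$ for at least half of all $\sigma$. Among these, choose a code $\Sigma$ by Fact~\ref{fact:code}. Let $\mu_\sigma$ correspond to $u$, and let $\mu_*$ correspond to $\mathbf 1$. Then
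\[
\hat\mu_\sigma(t_i)=(1+\delta\sigma_i)\hat\mu_*(t_i).
\]
Taking $i=0$ shows that all these measures have the same mass. Rescale them to have mass $1/2$.

\paragraph{Step 2: The counts.}
For $i\ne0$, let $w_{t_i}$ be an atom of mass $\Lambda/(r\hat\mu_*(t_i))\le2\Lambda/r$ at a point $y_i$ chosen below. Then $Y_\sigma$ is the law of $\sum_iN_iy_i$ for independent $N_i\sim\mathrm{Poi}((1+\delta\sigma_i)\Lambda/r)$.

The count vector has KL divergence at most $\Lambda\delta^2=1$ from the one with all means $\Lambda/r$. Poisson vectors with means $\lambda,\lambda'$ have Hellinger affinity $\exp(-\frac12\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2)$. For two codewords this is at most $e^{-1/8}$. Their count vectors are therefore at total variation distance at least $1-e^{-1/8}$.

\paragraph{Step 3: Encoding.}
At most $(2r+1)^{8\Lambda}$ vectors $z\in\ints^r$ have $\|z\|_1\le8\Lambda$. Take a prime $Q$ larger than this number and at most four times as large. Then $\log Q=O(\sqrt\ell\log\ell)$, so $Q\le K$. For uniformly random $y_i\in\ints_Q$, with positive probability no such nonzero $z$ has $\sum_iz_iy_i=0$. Fix such a choice. Then $\sum_iN_iy_i$ determines the counts on the event $\sum_iN_i\le4\Lambda$, which has probability $1-o(1)$. Thus the laws $Y_\sigma$ are $0.1$-separated. The KL bound follows by data processing.
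\end{proof}

\subsection{The Digit Gadget}

Let $Q=10^N-1$, and let $\|x\|$ denote the distance from a real number $x$ to $\ints$. For $\xi\in\ints_Q$ put
\[
\Phi(\xi)=9\sum_{j=0}^{N-1}\|10^j\xi/Q\|.
\]
Note that $\Phi(10^j)=1$ for every $j$. The next lemma, proved in Appendix~\ref{app:mix}, says that these $N$ frequencies account for a constant fraction of the sum below.

\begin{lemma}[Mixing]\label{lem:mix}
Let $1\le D\le N^k$ and $\tau=\log(100ND)$. For large $N$ we have $\sum_{\xi\ne0}e^{-\tau\Phi(\xi)}\le1/D$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:digit}]
Let $N=\lfloor(\log K)/10\rfloor$, and let $d$ be an integer with $2\le d\le N/(10k)$. Put $\calT=\{0,\dots,d-1\}^k$ and $D=d^k-1$. Index the coordinates of $G=\ints_Q^D$ by $\calT\setminus\{0\}$. We construct a gadget of hardness at least $cND$. The two claims follow by taking $d$ maximal and $d=2$, respectively.

\paragraph{Step 1: Controlling the transform.}
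Consider the Lagrange polynomials for the nodes $1+g/d$, $0\le g<d$. The absolute values of all their coefficients sum to at most
\[
\sum_{g=0}^{d-1}\frac{(3d)^{d-1}}{g!\,(d-1-g)!}\le(6e)^d .
\]
Use the grid $\{\log(1+g/d):0\le g<d\}^k\subseteq[0,1]^k$. The coefficients above form the inverse of a Vandermonde matrix. Taking tensor products, every $v:\calT\to[0,1]$ equals $\hat\omega$ on $\calT$ for a signed measure $\omega$ on the grid with $\|\omega\|_1\le(6e)^{kd}$.

Let $N'=\lfloor N/4\rfloor$, and choose a code $\Sigma\subseteq\{0,1\}^{DN'}$ by Fact~\ref{fact:code}. For $\sigma\in\Sigma$, let $\omega_\sigma$ correspond to
\[
v_0=0,\qquad v_t=\frac12\sum_{j=0}^{N'-1}\sigma_{t,j}10^{-j}\quad(t\ne0).
\]
Let $\mu_*$ be uniform on the grid with mass $1/2$. Put $\kappa=100^{-kd}$ and $\mu_\sigma=\mu_*+\kappa\omega_\sigma$. This measure has mass $1/2$, and it is nonnegative because $\kappa(6e)^{kd}\le6^{-kd}\le1/(2d^k)$.

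\paragraph{Step 2: Counts and noise.}
For $t\ne0$, let $w_t$ be an atom of mass $Q/\kappa$ at the $t$-th unit vector. It contributes to coordinate $t$ a Poisson count of mean
\[
\lambda_t=(Q/\kappa)\hat\mu_*(t)+Qv_t\le200^{kd}Q\le10^{N/4}Q .
\]
Let $\tau$ be as in Lemma~\ref{lem:mix}. The identity
\[
\|x\|=\frac2{\pi^2}\sum_{u\ge1\text{ odd}}\frac{1-\cos2\pi ux}{u^2}
\]
shows that $e^{-\tau\Phi/2}$ is the Fourier transform of $\CP(\rho)$, for a symmetric measure $\rho$ on $\ints_Q\setminus\{0\}$ of mass at most $2\tau N$. Let $w_0$ place a copy of $2\rho$ on each coordinate axis. Since $\hat\mu_\sigma(0)=1/2$, this adds independent $\CP(\rho)$ noise to each coordinate. The total mass of the $w_t$ is at most $D(10^{1.2N}+4\tau N)\le K$.

Let $f_\sigma$ be the density of $Y_\sigma$ with respect to the uniform law $Y_*$ on $G$, and take norms with respect to $Y_*$. Convolution with a probability measure does not increase the $L_2$ norm. Parseval and Lemma~\ref{lem:mix} therefore give
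\[
\|f_\sigma\|_2^2\le(1+1/D)^D\le e,\qquad\text{so}\qquad\kl(Y_\sigma\|Y_*)\le\log\|f_\sigma\|_2^2\le1 .
\]

\paragraph{Step 3: Separation.}
For $t\ne0$ and $j<N'$, let $\theta_j=2\pi10^j/Q$ and $\chi_{t,j}(y)=e^{i\theta_jy_t}$. Since $\lambda_t\theta_j^2\le C\,10^{-N/4}$,
\[
\E\chi_{t,j}(Y_\sigma)=e^{-\tau/2}\exp\big(\lambda_t(e^{i\theta_j}-1)\big)=e^{-\tau/2}\big(e^{i\lambda_t\theta_j}+o(1)\big).
\]
The part of $\lambda_t\theta_j/(2\pi)$ that depends on $\sigma$ is $10^jv_t$. Modulo $1$, it lies in $\sigma_{t,j}/2+[0,1/18]$. So if $\sigma_{t,j}\ne\sigma'_{t,j}$, the two expectations differ by at least $e^{-\tau/2}$.

Let $f=f_\sigma-f_{\sigma'}$ for distinct codewords, and let $g$ be the orthogonal projection of $f$ onto the span of the $\chi_{t,j}$. Then $\|g\|_2^2\ge(DN'/4)e^{-\tau}\ge1/2000$. A product of two of these characters determines its unordered pair of factors, so $\|g\|_4^4\le2\|g\|_2^4$. By H\"older's inequality,
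\[
\|g\|_2^2=\langle f,g\rangle\le\|f\|_1^{1/2}\|f\|_2^{1/2}\|g\|_4 .
\]
Hence $\|f\|_1\ge\|g\|_2^2/(\sqrt2\,\|f\|_2)\ge10^{-4}$, using $\|f\|_2\le2\sqrt e$.
\end{proof}

\subsection{Embedding the Gadgets in One Family}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an even integer $b\ge6$ and a large integer $K_1$, and put $K_{j+1}=K_j^b$. Choose a gadget of each size $K_j$. For (i), use the first gadget of Lemma~\ref{lem:digit}. For (ii), use its second gadget if $k=1$, and Lemma~\ref{lem:gauss} if $k\ge2$.

\paragraph{Step 1: The family.}
We build the support in levels. Level $0$ is the point $0$, with $h(0)=1$ and $T(0)=0$. For level $j\ge1$, write $K=K_j$ and $n=K^b$. Let $x_-$ be the maximum of $1$ and the absolute values of the points in earlier levels. Put
\[
u=K^4x_-\sqrt n,\qquad M=4K^2u,\qquad B=4QK^6,\qquad \iota(y)=M\sum_{l=1}^Dy_lB^{l-1}\quad(y\in\ints^D).
\]
An integer has at most one representation $r+\iota(y)$ with $|r|<M/2$ and $\|y\|_\infty<B/2$. Give the points $t\in\calT$ distinct labels $r_t\in[K]$. We define two kinds of jumps, where $\pm$ is an independent fair sign.
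\begin{itemize}
\item A \emph{signal jump of type $t$} is $\iota(\tilde y)\pm r_t$. Here $y\sim w_t/|w_t|$ is represented in $[0,Q)^D$. Each $\tilde y_l$ equals $y_l-Q$ with probability $y_l/Q$, and equals $y_l$ otherwise. On the support of this jump, set $T=t$ and let $h$ be $|w_t|/n$ times its law.
\item A \emph{smoothing jump} is $\pm(U_0+\iota(QU))$, with $(U_0,U)$ uniform on $[u]\times[K^4]^D$. On its support, set $T=0$ and let $h$ be $K/n$ times its law.
\end{itemize}
By uniqueness of the representation, these supports are disjoint. They lie outside $[-x_-,x_-]$. Set $h=0$ and $T=0$ at all integers that belong to no level.

Every jump has mean zero. Also, for $r\in\ints$ and $z\in\ints^D$,
\begin{equation}\label{eq:absorb}
\text{translating a smoothing jump by }r+\iota(Qz)\text{ moves its law by at most }\frac{|r|}u+\frac{\|z\|_1}{K^4}.
\end{equation}
For $a\in[-2,2]^k$, level $j$ contributes at most $2K^3/n$ to $Z(a)$. So $1\le Z\le2$ there, and Assumption~\ref{as:1} holds. For $a\in\calA$, level $j$ has probability at most $2K^2/n$.

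\paragraph{Step 2: The moment in case (ii).}
Here $D=1$. If $x_-\le K$, then all points of level $j$ have absolute value at most $MB\le K^{15}\sqrt n$. For $b\ge30$ this is at most $K_{j+1}$, so $x_-\le K$ holds at every level by induction. Level $j$ then contributes at most $2K^{32-b(1-\alpha/2)}$ to $\E_a|X|^\alpha$. This is summable over $j$ once $b(1-\alpha/2)\ge33$.

\paragraph{Step 3: The hard sums.}
Fix $j$. For each atom $a$ of $\mu_\sigma$, take $\lfloor nZ(a)\mu_\sigma(\{a\})\rfloor$ terms with law $P_a$. Their sum $S_\sigma$ has order $n$. Let $W$ be the sum of $\mathrm{Poi}(K/2)$ smoothing jumps. Let $\bar Y_\sigma\in[0,Q)^D$ represent an independent draw from $Y_\sigma$. We claim that
\begin{equation}\label{eq:embed}
\tv\big(S_\sigma,\ W+\iota(\bar Y_\sigma)\big)=O(1/K).
\end{equation}

First, some term falls in a level above $j$ with probability at most $2n\sum_{i>j}K_i^{2-b}=O(1/K)$.

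Second, the expected number of signal jumps of type $t$ is $|w_t|\hat\mu_\sigma(t)$, and that of smoothing jumps is $K/2$, up to rounding errors that total at most $2K^3/n$. In particular, a smoothing jump occurs except with probability $e^{-K/4}$.

Third, the total contribution of the levels below $j$ has mean zero and variance at most $nx_-^2$. Its expected absolute value is thus at most $u/K^4$. Condition on the level and type of every term, and on all values except that of the first smoothing jump. By \eqref{eq:absorb}, deleting the lower levels changes the law by $O(1/K)$.

Fourth, by Fact~\ref{fact:lecam}, the contribution of level $j$ is within $4K^4/n+2K^3/n$ of $W$ plus an independent compound Poisson sum of signal jumps, in which type $t$ has rate $|w_t|\hat\mu_\sigma(t)$. The number $J$ of these signal jumps has $\E J\le K^2$. Their sum is $r+\iota(\bar Y_\sigma+Qz)$ with $|r|\le KJ$ and $\|z\|_1\le KJ$. One more application of \eqref{eq:absorb} proves \eqref{eq:embed}.

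\paragraph{Step 4: Conclusion.}
Except with probability $1/K$, the sum $W$ has at most $K^2$ jumps. In that case the unique representation of $W+\iota(\bar Y_\sigma)$, reduced modulo $Q$, reveals $\bar Y_\sigma$. By \eqref{eq:embed}, the sums $S_\sigma$ are therefore at pairwise distance at least $10^{-5}-O(1/K)>2\eps_0$. So a learner with accuracy $\eps_0$ identifies a uniformly random $\sigma$ with probability $2/3$.

Suppose that it uses $m\le\log|\Sigma|\le\sqrt K$ samples. By \eqref{eq:embed}, it still succeeds with probability $1/2$ on samples of $W+\iota(\bar Y_\sigma)$. The law of $W$ does not depend on $\sigma$, so these laws are within KL divergence $1$ of a common law. Fact~\ref{fact:fano} gives $m\ge\frac12\log|\Sigma|-\log2$.

Finally, $\SC(n,\eps_0)$ is nondecreasing in $n$, and $K_j^b\le n<K_{j+1}^b$ implies $\log K_j\ge(\log n)/b^2$. The hardness bounds of Lemmas~\ref{lem:gauss} and~\ref{lem:digit} now give the theorem for all large $n$.
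\end{proof}

\begin{thebibliography}{DDOST13}\small
\bibitem[BDKY15]{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 2015.
\bibitem[Bro76]{Bro76} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 1976.
\bibitem[DDOST13]{DDOST13} C.~Daskalakis, I.~Diakonikolas, R.~O'Donnell, R.~Servedio, L.-Y. Tan. Learning sums of independent integer random variables. \emph{FOCS}, 2013.
\bibitem[DDS15]{DDS15} C.~Daskalakis, I.~Diakonikolas, R.~Servedio. Learning Poisson binomial distributions. \emph{Algorithmica}, 2015.
\bibitem[DKS16]{DKS16} I.~Diakonikolas, D.~Kane, A.~Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. \emph{COLT}, 2016.
\bibitem[DL01]{DL01} L.~Devroye, G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
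\bibitem[DLS18]{DLS18} A.~De, P.~Long, R.~Servedio. Learning sums of independent random variables with sparse collective support. \emph{FOCS}, 2018.
\bibitem[DP15]{DP15} C.~Daskalakis, C.~Papadimitriou. Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields}, 2015.
\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 1974.
\bibitem[GLW10]{GLW10} F.~Gao, W.~V. Li, J.~A. Wellner. How many Laplace transforms of probability measures are there? arXiv:1001.0200, 2010.
\bibitem[HN24]{HN24} Y.~Han, J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[Hou17]{Hou17} R.~Hough. Mixing and cut-off in cycle walks. \emph{Electron. J. Probab.}, 2017.
\bibitem[KSZ22]{KSZ22} A.~Kalavasis, K.~Stavropoulos, M.~Zampetakis. Learning and covering sums of independent random variables with unbounded support. \emph{NeurIPS}, 2022. arXiv:2210.13313.
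\bibitem[KV83]{KV83} V.~Kaimanovich, A.~Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.}, 1983.
\bibitem[LC60]{LC60} L.~Le~Cam. An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.}, 1960.
\bibitem[Min62]{Min62} G.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 1962.
\bibitem[Oza18]{Oza18} N.~Ozawa. A functional analysis proof of Gromov's polynomial growth theorem. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2018.
\bibitem[Roo10]{Roo10} B.~Roos. Closeness of convolutions of probability measures. \emph{Bernoulli}, 2010.
\bibitem[Yat85]{Yat85} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}

\appendix

\section{General Tools}

\begin{fact}[Hypothesis Selection \cite{Yat85,DL01}]\label{fact:select}
Given $M\ge2$ distributions, one of which is $\eps$-close to the target, $O(\eps^{-2}\log M)$ samples suffice to select one that is $4\eps$-close with probability $2/3$.
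\end{fact}

\begin{fact}[Poisson Approximation \cite{LC60}]\label{fact:lecam}
Let $X_i$ be independent, let $p_i=\Pr[X_i\ne0]$, and let $\rho$ be the sum of their laws restricted to nonzero values. Then $\tv(\sum_iX_i,\CP(\rho))\le\sum_ip_i^2$. Also, $\tv(\CP(\rho),\CP(\rho'))\le\|\rho-\rho'\|_1$ for every finite measure $\rho'$.
\end{fact}

\begin{fact}[Fano's Inequality]\label{fact:fano}
Suppose that $\kl(Y_\sigma\|Y_*)\le1$ for all $\sigma\in\Sigma$. Then $m$ samples from $Y_\sigma$ identify a uniformly random $\sigma$ with probability at most $(m+\log2)/\log|\Sigma|$.
\end{fact}

\begin{fact}[Gilbert--Varshamov]\label{fact:code}
Every set containing at least half of the $r$-dimensional binary cube contains at least $e^{r/8}/2$ points at pairwise Hamming distance at least $r/4$.
\end{fact}

The last fact follows by greedy selection, since a ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of the cube.

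\section{The Proof of Proposition~\ref{prop:multi} (Covering Multisets)}\label{app:multi}

The expansion in Step 2 follows \cite{Roo10,HN24}. We use it to compare two lists with nearly equal moments.

\begin{proof}
Choose $\varrho>0$ so that the closed $3\varrho$-neighborhood of $\calA$ in $\ell_\infty$ lies in the interior of $\{Z<\infty\}$, and so that $|Z(z)|\ge c$ for complex $z$ within $\ell_\infty$ distance $\varrho$ of $\calA$. Let $\delta\le1/4$ be a small constant chosen below. Partition $\calA$ into $O(1)$ sets, each within $\ell_\infty$ distance $\delta\varrho$ of some point of $\calA$. It suffices to treat lists in one such set, with center $a_0$, and to achieve error $C\eps$.

\paragraph{Step 1: The classes.}
Record the length $m$. If $m\le C_5L$ for a large constant $C_5$, record each parameter to within $\eps/m$. This gives $\exp(CL^2)$ classes, and \eqref{eq:basic} bounds the error.

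Otherwise use the coordinates $u(z)=2(z-a_0)/\varrho$, so that $\|u(a_i)\|_\infty\le2\delta\le1/2$. For $\gamma\in\{0,\dots,d-1\}^k$, where $d=\lceil CL\rceil$, record $\sum_iu(a_i)^\gamma$ to within $\eps/(2d^k)$. This gives $\exp(CL^{k+1})$ classes. If $f$ is holomorphic and bounded by $1$ on the unit polydisc, its Taylor coefficients are bounded by $1$. So lists $\va,\vb$ in the same class satisfy
\begin{equation}\label{eq:test}
\Big|\sum_if(u(a_i))-\sum_if(u(b_i))\Big|\le\eps/2+Cn2^{-d}\le\eps .
\end{equation}

\paragraph{Step 2: A Gaussian representation.}
Let $\bar P=\frac1m\sum_iP_{a_i}$ and $\Delta(z)=P_z-\bar P$. Work in the Hilbert space with inner product $\langle v,v'\rangle=\sum_xv(x)\overline{v'(x)}/\bar P(x)$ on the support of $h$. Let $\Pi_\va$ be the law of a uniformly random permutation of $(X_1,\dots,X_m)$. By Cauchy--Schwarz, it suffices to bound $\|\Pi_\va-\Pi_\vb\|$ in the $m$-th tensor power of this space.

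Let $g(v)=\sum_xg_xv(x)/\sqrt{\bar P(x)}$, where the $g_x$ are independent standard complex Gaussians. Wick's formula says that $\E[\prod_{i\le s}g(v_i)\prod_{j\le s'}\overline{g(v'_j)}]$ is the permanent of $(\langle v_i,v_j'\rangle)$ if $s=s'$, and is zero otherwise. Let $e_s(\va)$ be the $s$-th elementary symmetric polynomial in the numbers $g(\Delta(a_i))$. Since $\langle P_a,P_b\rangle=1+\langle\Delta(a),\Delta(b)\rangle$, expanding the permanent gives
\[
\langle\Pi_\va,\Pi_\vb\rangle=\frac1{m!}\mathrm{per}\big(\langle P_{a_i},P_{b_j}\rangle\big)=\sum_{s=0}^m\frac{(m-s)!}{m!}\,\E\big[e_s(\va)\overline{e_s(\vb)}\big].
\]
The same formula holds for the pairs $(\va,\va)$ and $(\vb,\vb)$. Put $w_i=\sqrt{e/m}\,g(\Delta(a_i))$ and $w_i'=\sqrt{e/m}\,g(\Delta(b_i))$. We have $(m-s)!/m!\le(e/m)^s$, and different degrees are orthogonal. Therefore
\begin{equation}\label{eq:fock}
\|\Pi_\va-\Pi_\vb\|^2\le\E\Big|\prod_i(1+w_i)-\prod_i(1+w_i')\Big|^2 .
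\end{equation}

\paragraph{Step 3: Bounding the products.}
Let $\bar a$ be the average of the $a_i$. The AM--GM inequality gives $\bar P\ge cP_{\bar a}$. So, for complex $z$ with $\|z-a_0\|_\infty\le\varrho$,
\[
\|P_z\|^2\le C\,\frac{Z(2\,\mathrm{Re}\,z-\bar a)\,Z(\bar a)}{|Z(z)|^2}\le C .
\]
Cauchy's estimates give $\Delta(z)=\sum_\gamma v_\gamma u(z)^\gamma$ with $\|v_\gamma\|\le C2^{-\|\gamma\|_1}$. Let $\Xi=\sum_\gamma|g(v_\gamma)|$. By the triangle inequality for the sub-Gaussian norm, $\E e^{c_0\Xi^2}\le2$ for a constant $c_0>0$ that does not depend on $\delta$.

The function $G(u)=\sum_\gamma g(v_\gamma)u^\gamma$ is bounded by $\Xi$ on the unit polydisc. It is within $2\delta\Xi$ of $G(0)$ when $\|u\|_\infty\le2\delta$. Since $\sum_iG(u(a_i))=0$, we get $|G|\le4\delta\Xi$ at all entries of both lists. Moreover, $\sum_iw_i=0$, and \eqref{eq:test} gives $|\sum_iw_i'|\le\Xi$. The inequality $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$ now bounds both products in \eqref{eq:fock} by $\exp(\Xi+22\delta^2\Xi^2)$. Choose $\delta$ with $88\delta^2\le c_0/2$. Then both products have fourth moment at most $C$.

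On the event $\Xi\le\frac12\sqrt{m/e}$, apply \eqref{eq:test} to $f=\log(1+\sqrt{e/m}\,G)$. The ratio of the two products is then within $2\eps$ of $1$. The complementary event has probability at most $2e^{-cm}$. By Cauchy--Schwarz, \eqref{eq:fock} is at most $C\eps^2+Ce^{-cm}\le C\eps^2$, since $m>C_5L$.
\end{proof}

\section{The Proof of Lemma~\ref{lem:mix} (Mixing)}\label{app:mix}

\begin{proof}
Fix $\xi\ne0$. For $j\in\ints_N$, let $\theta_j\in(-\frac12,\frac12)$ represent $10^j\xi/Q$ modulo $1$. Define integer digits $b_j=10\theta_j-\theta_{j+1}$. Since $\theta_0=\sum_{j\ge0}b_j10^{-j-1}$, the digits determine $\xi$ and are not all zero.

If $b_j=0$, then $10|\theta_j|-|\theta_{j+1}|=0$. If $b_j\ne0$, let $b_{j+g}$ be the next nonzero digit in cyclic order, where $1\le g\le N$. Then $|\theta_{j+1}|=10^{1-g}|\theta_{j+g}|\le\frac32\,10^{-g}|b_{j+g}|$, so
\[
10|\theta_j|-|\theta_{j+1}|\ge|b_j|-2|\theta_{j+1}|\ge|b_j|-3\cdot10^{-g}|b_{j+g}| .
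\]
Let the \emph{gap} $g_j$ of a nonzero digit be its cyclic distance from the previous one. Summing over $j$ gives
\[
\Phi(\xi)\ge\sum_{j:\,b_j\ne0}|b_j|\,(1-3\cdot10^{-g_j}).
\]
Put $x_g=\sum_{b\in\ints\setminus\{0\}}\exp(-\tau|b|(1-3\cdot10^{-g}))$. Then $x_g\le4e^{-0.7\tau}$ for all $g\ge1$, and $x_g\le11e^{-\tau}$ for $g\ge\tau$. For large $N$,
\[
\sum_{g=1}^Nx_g\le11Ne^{-\tau}+4\tau e^{-0.7\tau}\le\tfrac12 .
\]
A string with $s$ nonzero digits has one whose gap is at least $N/s$. The position of this digit and the gaps of the other $s-1$ determine all positions. These strings therefore contribute at most $N2^{1-s}\max_{g\ge N/s}x_g$ to the sum in the lemma. Summing separately over $s\le N/\tau$ and $s>N/\tau$, we obtain
\[
\sum_{\xi\ne0}e^{-\tau\Phi(\xi)}\le22Ne^{-\tau}+4N2^{-N/\tau}\le\frac1D ,
\]
where the last inequality uses $e^\tau=100ND$ and $D\le N^k$.
\end{proof}

\end{document}
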